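\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nbrh}{\mathcal{N}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Pois}{\mathrm{Pois}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Single-round greedy matching in $D$-out random graphs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hosts in a data center can be paired in a single round if each sender offers a grant to a neighboring receiver of smallest degree.
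Mohanty, Bolar, Patil, Ganesh, Chamberland and Parag gave an asymptotic lower bound on the mean fraction of receivers that this rule matches in a $D$-out random bipartite graph.
Their derivation uses a finite second moment and an unproved independence hypothesis on receiver degrees.
This article gives a short, self-contained proof for every sender degree distribution with finite mean.
The proof has two ingredients.
The first is freezing: when the neighbors of a receiver ignore one another's edges to other receivers, their choices become conditionally independent, and the receiver can only lose grants.
The second is symmetry: receivers with equal frozen degrees are selected equally often, which gives the grant probability without any calculation of ties.
Counting the grants then shows that the bound is the exact limit.
\end{abstract}

\section{Introduction}

Scheduling bulk transfers in a data center network amounts to matching senders with receivers, often with time for only one round of coordination.
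For this setting, Mohanty et al.\ \cite{mohanty} introduced the degree-biased algorithms DB$(\alpha)$.
In the greedy algorithm DB$(-\infty)$, each receiver announces its degree, each sender issues a grant to a neighbor of smallest degree, and each receiver holding a grant accepts one.

The main theorem of that work \cite[Theorem~2]{mohanty} is an explicit asymptotic lower bound on the mean fraction of receivers matched by DB$(-\infty)$, when senders choose their neighborhoods independently and uniformly.
The difficulty in proving it is dependence.
The senders adjacent to a receiver all act on degrees that they help to determine, and those degrees are themselves correlated.

This article replaces the estimation of that dependence by an inequality.
Fix a receiver $v$, and let each neighbor of $v$ ignore the other neighbors of $v$ when it counts the degrees of the competitors of $v$.
The competitors can only look more attractive, so every grant that $v$ still wins is a true grant.
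Given the rest of the graph, the number of such grants is exactly binomial, and its parameter depends on just two empirical frequencies.
Chebyshev's inequality then gives the bound.

\subsection{Related Work}

Three lines of research bear on this article: degree-based scheduling, local limits of random graphs, and randomized load balancing.

The request, grant and accept protocol goes back to parallel iterative matching \cite{pim}, and Gura and Eberle \cite{lcf} gave priority to switch ports with few choices.
The model and the formula studied here are due to Mohanty et al.\ \cite{mohanty}, whose derivation is the only one we know of.
It rests on four lemmas.
These compute a size-biased degree distribution, estimate the effect of overlapping neighborhoods in terms of the second moment of the sender degree, evaluate a reciprocal binomial moment, and average over the number of tied receivers.
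The last lemma assumes that the residual degrees of a sender's neighbors are independent.
As explained in \cite[Remark~5]{mohanty}, this holds for Erd\H{o}s--R\'enyi graphs but not in general, and its asymptotic form is left unproved there.

Local weak convergence offers a way to supply the missing independence.
Kurauskas \cite{kurauskas} describes the local limit of the intersection graph associated with the present model through a two-type Galton--Watson tree, under the degree conditions that we adopt below.
Van der Hofstad, Komj\'athy and Vadon \cite{hkv} prove local convergence for the bipartite configuration model.
A proof along these lines needs the limit of the depth-three neighborhood of a receiver, followed by a calculation of the grant probability on the tree.
Our proof uses no local limit, and it never needs to show that a neighborhood is a tree.

We borrow two devices from load balancing.
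In the analysis of the multiple-choice process of Azar et al.\ \cite{azar}, it is standard to write the distribution of the least of $d$ sampled loads as a difference of $d$th powers of tail frequencies; see, e.g., \cite{luczak}.
Bertrand and Lenzen \cite{bertrand} analyze other parallel allocation rules by holding back one ball and using the concentration of the load frequencies created by the remaining balls.
They also approximate bin loads by mixtures of binomial distributions.
We hold back all the neighbors of one receiver, in the manner of a cavity argument, and use monotonicity to dispose of their interaction.

\subsection{Contributions}

All results concern $D$-out random graphs whose sender degree converges, in distribution and in expectation, to a limit with finite mean (Assumption~\ref{assum:graph}).
This includes the setting of \cite[Theorem~2]{mohanty}.
\begin{itemize}
\item \emph{A short proof of the greedy bound.}
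The proof uses one calculation for a single sender and one for a pair of receivers.
It involves no size-biased distribution, no estimate of overlaps between senders, and no sum over ties.
\item \emph{No auxiliary hypotheses.}
Neither independence of receiver degrees nor a finite second moment is assumed.
\item \emph{Exactness.}
A telescoping sum shows that the mean matching fraction converges and that its limit equals the bound.
\end{itemize}

\noindent\textbf{Notation.}
We write $\Z_+ \triangleq \set{0,1,2,\dots}$, and $q_k(s,p) \triangleq \binom{s}{k}p^k(1-p)^{s-k}$ for the $\Bin(s,p)$ mass function, with $0^0=1$.
All limits are as $N\to\infty$.
On a countable set, pointwise convergence of mass functions to a mass function implies convergence in total variation (Scheff\'e's lemma).

\section{System Model}

\subsection{Mathematical abstraction}

Let $U$ be a set of $N$ senders and $V$ a set of $N$ receivers.
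In a bipartite graph on these sets, $u\sim v$ denotes adjacency, $\nbrh_x$ is the set of neighbors of $x$, and $\deg(x)\triangleq\abs{\nbrh_x}$.

\begin{assum}[$D$-out random graph]
\label{assum:graph}
The sets $(\nbrh_u : u\in U)$ are independent.
The size of each is distributed as a random variable $D_N$ on $\set{0,\dots,N}$ and, given its size, each is a uniformly random subset of $V$.
There is a random variable $D$ on $\Z_+$ such that $D_N\to D$ in distribution and
\[
\lambda_N \triangleq \E D_N \longrightarrow \lambda \triangleq \E D \in (0,\infty).
\]
\end{assum}

The model of \cite[Assumption~2]{mohanty} is the case $D_N=\min\set{D,N}$.
(If $\E D=0$ in that model, there are no edges and the bound is zero.)
Erd\H{o}s--R\'enyi graphs are the case $D_N\sim\Bin(N,\lambda/N)$ and $D\sim\Pois(\lambda)$.

\begin{rem}
\label{rem:moments}
We have $P\set{u\sim v}=\lambda_N/N$, so $\deg(v)$ is $\Bin(N,\lambda_N/N)$ and converges in distribution to $\Pois(\lambda)$.
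Also,
\begin{equation}
\label{eq:small}
\E D_N^2=o(N).
\end{equation}
Indeed, for each $K>0$ we have $D_N^2\le KD_N+N(D_N-\min\set{D_N,K})$.
Hence $\limsup \E D_N^2/N\le\lambda-\E\min\set{D,K}$, which is arbitrarily small for large $K$.
\end{rem}

\subsection{Problem formulation}

Every non-isolated sender issues one grant.
Under DB$(-\infty)$, it goes to a neighbor of smallest degree, with ties broken uniformly and independently by each sender.
Let $Y_v$ be the number of grants issued to $v$.
Receiver $v$ is matched precisely when $Y_v>0$.
By symmetry among receivers, the size $L_N(-\infty)$ of the matching and the number of grants satisfy
\begin{equation}
\label{eq:basic}
\frac1N\E L_N(-\infty)=P\set{Y_v>0},
\qquad
\E Y_v=P\set{D_N>0}.
\end{equation}
The problem is to find the limit of the first quantity.

\section{Bipartite matching algorithms}

We will run the greedy rule with other numbers in place of the degrees.
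To use the same tie-breaking in every run, give each sender $u$ a uniformly random ordering $\sigma_u$ of $V$.
These orderings are independent of one another and of the graph.

\begin{defn}[Selection under a score]
\label{defn:score}
A \emph{score} is a function $h:V\to\Z_+$.
Sender $u$ \emph{selects $v$ under $h$} if $v$ is the first receiver, in the order $\sigma_u$, among those that minimize $h$ on $\nbrh_u$.
An isolated sender selects no receiver.
\end{defn}

The algorithm DB$(-\infty)$ is selection under $h=\deg$.
The uniform algorithm DB$(0)$ of \cite{mohanty} is selection under a constant score.

\begin{rem}[Monotonicity]
\label{rem:monotone}
If $u$ selects $v$ under $h$, then it still selects $v$ after the scores of its other neighbors are increased.
\end{rem}

\section{Performance analysis of DB$(-\infty)$}

We first treat one sender facing a deterministic score, then find the limiting frequencies of receiver degrees, and finally combine the two.

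\begin{defn}
Let $G_D(z)\triangleq\E z^D$ for $z\in[0,1]$.
Let $\pi_j\triangleq e^{-\lambda}\lambda^j/j!$ for $j\ge0$, and $\bar\Pi_j\triangleq\sum_{i>j}\pi_i$ for $j\ge-1$, so that $\bar\Pi_{-1}=1$.
For $A\subseteq V$, the probability $P\set{\nbrh_u\subseteq A}$ depends on $A$ only through its size, and we denote it by $g_N(\abs{A}/N)$.
\end{defn}

\subsection{Selection under a fixed score}

\begin{lem}
\label{lem:sender}
Let $h$ be a deterministic score and let $v\in V$.
Let $a$ and $b$ be the fractions of receivers $w$ with $h(w)\ge h(v)$ and $h(w)>h(v)$, respectively.
Then
\begin{equation}
\label{eq:sender}
P\set{u\text{ selects }v\text{ under }h}=\frac{g_N(a)-g_N(b)}{N(a-b)}.
\end{equation}
Moreover, $\max_z\abs{g_N(z)-G_D(z)}\to0$, where $z$ ranges over $\set{0,1/N,\dots,1}$.
\end{lem}

\begin{IEEEproof}
Let $A\supset B$ be the two sets of receivers in the statement.
Sender $u$ selects a member of $A\setminus B$ exactly when $\nbrh_u\subseteq A$ and $\nbrh_u\not\subseteq B$, an event of probability $g_N(a)-g_N(b)$.
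The $N(a-b)$ members of $A\setminus B$, which include $v$, all have the same score.
By symmetry they are equally likely to be selected, which proves \eqref{eq:sender}.

For the second claim, generate $\nbrh_u$ by sampling $D_N$ and then drawing uniform receivers, with replacement, until $D_N$ distinct ones have appeared.
The first $D_N$ draws all lie in a given set of size $zN$ with probability $\E z^{D_N}$.
They form $\nbrh_u$ unless two of them coincide.
Hence
\[
\abs{g_N(z)-G_D(z)}\le\frac{\E D_N^2}{2N}+\sum_{k\ge0}\abs{P\set{D_N=k}-P\set{D=k}},
\]
and the right side tends to zero by \eqref{eq:small} and Assumption~\ref{assum:graph}.
\end{IEEEproof}

\begin{rem}
For a constant score, \eqref{eq:sender} equals $P\set{D_N>0}/N$, and the senders select independently.
The mean matching fraction of DB$(0)$ is therefore $1-(1-P\set{D_N>0}/N)^N$.
This is the symmetry argument of \cite[Theorem~1]{mohanty}; Lemma~\ref{lem:sender} applies it within one level set of the score.
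\end{rem}

\subsection{Asymptotic degree frequencies}

\begin{lem}
\label{lem:frequency}
Fix integers $s\ge0$ and $j\ge-1$.
Let $S\subseteq U$ be a deterministic set of $s$ senders, and let $X_w\triangleq\abs{\nbrh_w\setminus S}$ for $w\in V$.
The fraction of receivers $w$ with $X_w>j$ converges in probability to $\bar\Pi_j$.
\end{lem}

\begin{IEEEproof}
A sender is adjacent to both of two given receivers $w\ne w'$ with probability $p_N\triangleq\E[D_N(D_N-1)]/(N(N-1))$, which is $o(1/N)$ by \eqref{eq:small}.
Since the senders are independent, for $x,y\in[0,1]$,
\[
\E\bigl[x^{X_w}y^{X_{w'}}\bigr]
=\Bigl(1-\frac{\lambda_N}{N}(1-x)-\frac{\lambda_N}{N}(1-y)+p_N(1-x)(1-y)\Bigr)^{N-s}
\longrightarrow e^{-\lambda(1-x)}e^{-\lambda(1-y)}.
\]
Thus $(X_w,X_{w'})$ converges in distribution to a pair of independent $\Pois(\lambda)$ variables.
The fraction in question therefore has mean tending to $\bar\Pi_j$ and second moment tending to $\bar\Pi_j^2$.
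Chebyshev's inequality completes the proof.
\end{IEEEproof}

\subsection{Greedy selection: $\alpha=-\infty$}

The next theorem contains \cite[Theorem~2]{mohanty}, which states that the limit inferior of the mean matching fraction is at least the right side of \eqref{eq:main}.

\begin{thm}
\label{thm:main}
Under Assumption~\ref{assum:graph},
\begin{equation}
\label{eq:main}
\lim_{N\to\infty}\frac1N\E L_N(-\infty)=1-\sum_{s=0}^\infty\pi_s\bigl(1-f(s)\bigr)^s,
\end{equation}
where $f:\Z_+\to[0,1]$ is given by $f(0)\triangleq0$ and
\[
f(s)\triangleq\frac{G_D(\bar\Pi_{s-2})-G_D(\bar\Pi_{s-1})}{\lambda\pi_{s-1}},\qquad s\ge1.
\]
\end{thm}

\begin{IEEEproof}
Fix a receiver $v$, and take $N$ large enough that $0<\lambda_N<N$.

\emph{Step 1: Freezing.}
For $S\subseteq U$, define the \emph{frozen score}
\[
h_S(v)\triangleq\abs{S},\qquad h_S(w)\triangleq1+\abs{\nbrh_w\setminus S}\quad\text{for }w\ne v.
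\]
Let $Z_v$ be the number of senders that select $v$ under $h_{\nbrh_v}$.
This score equals the degree at $v$.
If $u\sim v$ and $w\ne v$ is another neighbor of $u$, then $h_{\nbrh_v}(w)\le\deg(w)$, because $u$ belongs to $\nbrh_w$ but not to $\nbrh_w\setminus\nbrh_v$.
By Remark~\ref{rem:monotone},
\begin{equation}
\label{eq:dominate}
Z_v\le Y_v.
\end{equation}

\emph{Step 2: The lower bound.}
Fix $s\ge1$ and a deterministic set $S$ of $s$ senders.
Let $X=(X_w:w\in V)$ be as in Lemma~\ref{lem:frequency}.
This vector determines $h_S$, and it is independent of the pairs $(\nbrh_u,\sigma_u)$, $u\in S$.
Let $a_N$ and $b_N$ be the fractions of receivers with $h_S\ge s$ and $h_S>s$, respectively.
Dividing \eqref{eq:sender} by $P\set{u\sim v}=\lambda_N/N$ shows that, given $X$ and $u\sim v$, a sender $u\in S$ selects $v$ under $h_S$ with probability
\[
\rho_N\triangleq\frac{g_N(a_N)-g_N(b_N)}{\lambda_N(a_N-b_N)}.
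\]
We have $h_S(w)=1+X_w$ for all $w\ne v$, so Lemma~\ref{lem:frequency} gives $a_N\to\bar\Pi_{s-2}$ and $b_N\to\bar\Pi_{s-1}$ in probability.
These limits differ by $\pi_{s-1}>0$.
By the second claim of Lemma~\ref{lem:sender} and the continuity of $G_D$, it follows that $\rho_N\to f(s)$ in probability.
In particular, $f(s)\in[0,1]$.

The event
\[
\set{\nbrh_v=S}=\set{X_v=0}\cap\bigcap_{u\in S}\set{u\sim v}
\]
imposes one condition on $X$ and a separate condition on each sender in $S$.
Given this event and $X$, the senders in $S$ therefore remain independent, and $Z_v$ is exactly $\Bin(s,\rho_N)$.
Hence, for $0\le k\le s$,
\[
P(Z_v=k\mid\nbrh_v=S)=\E[q_k(s,\rho_N)\mid X_v=0]\longrightarrow q_k(s,f(s)).
\]
The limit follows from bounded convergence, since $P\set{X_v=0}=(1-\lambda_N/N)^{N-s}\to e^{-\lambda}>0$.
The left side is the same for all sets $S$ of size $s$, so Remark~\ref{rem:moments} gives
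\begin{equation}
\label{eq:joint}
P\set{\deg(v)=s,\ Z_v=k}\longrightarrow\pi_s\,q_k(s,f(s)).
\end{equation}
This also holds for $s=k=0$.
The limits in \eqref{eq:joint} sum to one, so the convergence holds in total variation, and $P\set{Z_v>0}$ tends to the right side of \eqref{eq:main}.
By \eqref{eq:basic} and \eqref{eq:dominate}, this proves the lower bound of \cite[Theorem~2]{mohanty}.

\emph{Step 3: Equality.}
Apply Fatou's lemma to \eqref{eq:joint}, and use $s\pi_s=\lambda\pi_{s-1}$:
\[
\liminf_{N\to\infty}\E Z_v\ge\sum_{s\ge1}s\pi_sf(s)
=\sum_{s\ge1}\bigl(G_D(\bar\Pi_{s-2})-G_D(\bar\Pi_{s-1})\bigr)
=G_D(1)-G_D(0)=P\set{D>0}.
\]
On the other hand, $\E Y_v\to P\set{D>0}$ by \eqref{eq:basic}.
Since $Y_v-Z_v$ is a non-negative integer,
\begin{equation}
\label{eq:agree}
P\set{Y_v\ne Z_v}\le\E Y_v-\E Z_v\longrightarrow0.
\end{equation}
Thus $P\set{Y_v>0}$ has the same limit as $P\set{Z_v>0}$, which proves \eqref{eq:main}.
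\end{IEEEproof}

Equations \eqref{eq:joint} and \eqref{eq:agree} also give the limiting distribution of the number of grants at a receiver.

\begin{cor}
Under Assumption~\ref{assum:graph}, for each fixed $s\in\Z_+$, the conditional distribution of $Y_v$ given $\deg(v)=s$ converges to $\Bin(s,f(s))$.
\end{cor}

\begin{rem}
The 2CGS algorithm of \cite{mohanty} lets each sender keep at most two random neighbors and then applies DB$(-\infty)$.
When the resulting graph is $2$-out, we have $G_D(z)=z^2$ and $f(s)=(\bar\Pi_{s-2}+\bar\Pi_{s-1})/2$ for $s\ge1$.
The limit \eqref{eq:main} is then approximately $0.731$.
For comparison, the simulated value for greedy selection on $2$-out graphs with $N=144$ is $0.729$ \cite[Table~II]{mohanty}.
\end{rem}

\section{Conclusion}

We have proved the greedy matching bound of Mohanty et al.\ for $D$-out random graphs under a first moment condition, and shown that it is the exact limit.
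Freezing makes the number of grants at a receiver conditionally binomial, and can only decrease it.
Symmetry explains the limiting parameter $f(s)$.
Its numerator is the number of grants per sender that go to receivers of degree $s$, and its denominator is the number of edges per sender that end at those receivers.
The numerators sum to the total number of grants per sender, so freezing loses nothing in the limit.

\end{document}
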